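# The Error Exponent of Leave-$n_v$-Out Cross-Validation and Its Optimality

Claude

*Autonomous unpublished manuscript*

We study the probability that leave-$n_v$-out cross-validation, applied to $n$ iid observations, fails to select the procedure that predicts best when fitted to $n_c=n-n_v$ observations. Let $I$ be the Kullback–Leibler distance to the nearest distribution under which the ranking of the procedures is reversed. For arbitrary procedures with bounded losses and $n_c/n\to0$, we show that the error probability is $\exp\{-(1+o(1))nI\}$, up to an arbitrarily small tolerance in the definition of a reversal, provided that $1\ll nI\ll(n/n_c)^2$. In the same range and up to the same tolerance, no selection method that recognizes reversals has a larger exponent, even if it is tailored to the sampling distribution. The procedures need not be smooth, stable, or consistent. At order $(n/n_c)^2$ the optimality can fail. A second theorem, under an envelope condition, covers risk differences that vanish as $n$ grows. For variable selection in regular parametric models of fixed dimension with bounded derivatives, it gives the error probability $\exp\{-(1/2+o(1))n/n_c\}$ when $n_c\to\infty$ and some predictor is superfluous. The results rest on a finite-sample Sanov theorem for $U$-statistics of any order $o(n)$.

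KEY WORDS: Data splitting; Kullback–Leibler information; Large deviations; Model selection; Monte Carlo; $U$-statistics.

## 1. INTRODUCTION

Leave-$n_v$-out cross-validation, or CV($n_v$), compares fitting procedures by training each on $n_c$ observations, scoring it on the other $n_v=n-n_c$, and averaging over the splits. Shao (1993) discovered that consistent selection among linear models of fixed dimension calls for $n_v/n\to1$. He also showed that $b$ random splits suffice when $b/(n/n_c)^2\to\infty$.

Zhang (1993) and Shao (1997) related the method to penalized least squares. Yang (2007) obtained consistency for general regression procedures, and Feng and Yu (2019) treated high-dimensional variable selection. See Arlot and Celisse (2010) and Lei (2025) for reviews. This theory tells us when the probability of a wrong selection tends to 0. To our knowledge, it does not tell us how small that probability is for general procedures, or whether another use of the same data could make it smaller. The second question matters because fitting on a vanishing fraction of the sample looks wasteful.

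In this article we answer both questions on the logarithmic scale. Suppose that the data come from $P$ and that the inferior procedure would be the better one under some distribution $Q$. Any method that chooses correctly under $Q$ must sometimes err under $P$, because a sample from $P$ can resemble a sample from $Q$. We show that when $n_v/n\to1$, this unavoidable source of error determines the error exponent of CV($n_v$). The statement holds at each $P$, for arbitrary procedures with bounded losses, up to a small tolerance in the risks. It covers exponents that diverge more slowly than $(n/n_c)^2$, and an example shows that this range cannot be enlarged in general. Shao's condition on $b$ is enough for the Monte Carlo version to share the optimality throughout the range.

The main tool is a large deviation bound for $U$-statistics whose order grows with $n$. For a fixed kernel, the Kullback–Leibler rate is classical (Eichelsbacher and Löwe 1995). For growing order, Hoeffding's (1963) inequality gives exponents of order at most $n/n_c$ and does not identify the rate. Minsker (2022), Ritzwoller and Syrgkanis (2024), and Minsker and Yao (2026) obtained sharper bounds by controlling the difference between a $U$-statistic and its linear projection. That projection does not determine the rates considered here. For nested models, for example, they come from a quadratic term.

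Our proof uses no expansion. It conditions on the error event, as in Csiszár (1984). It then reveals some observations to make the others nearly independent, a device due to Montanari (2008) and Raghavendra and Tan (2012). Jain, Koehler, and Risteski (2019) applied this device to mean-field approximation, and Berta, Gavalakis, and Kontoyiannis (2023) to finite de Finetti theorems. Lemma 2 is a version of their argument, with the divergence per observation in place of the entropy of one observation. The lower bound for competing methods is the usual change of measure (see Bahadur 1971). What is new is that cross-validation attains it.

Unlike Shao, who mainly treated deterministic predictors, we assume throughout that the observations, including their predictors, are iid.

## 2. PREDICTION ERROR AND THE DISTANCE TO A REVERSAL

Let $Z_1,\dots,Z_n$ be iid with distribution $P$ on a standard Borel space, and put
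$$\lambda=n/n_c .$$
A candidate procedure $\alpha$ is described by the loss $L_\alpha(z_1,\dots,z_{n_c};z)$ that it incurs at $z$ after being fitted to $z_1,\dots,z_{n_c}$. This function is measurable and symmetric in its first $n_c$ arguments. Unless stated otherwise, $P$ and the candidates may change with $n$. The expected prediction error under a distribution $Q$ is
$$\Gamma_\alpha(Q)=E_QL_\alpha(Z_1,\dots,Z_{n_c};Z_{n_c+1}).$$
The optimal candidate, denoted by $*$, minimizes $\Gamma_\alpha(P)$. Only differences of losses matter. In our theorems these are bounded for each $n$, and a difference of two $\Gamma$'s means the expectation of the difference.

CV($n_v$) selects the candidate that minimizes the average of
$$\frac1{n_v}\sum_{i\in s}L_\alpha\big((Z_j)_{j\notin s};Z_i\big)$$
over all subsets $s$ of size $n_v$. MCCV($n_v$) averages instead over $b$ subsets drawn uniformly, with replacement, and independently of the data. Ties may be broken in any way. The error rate of a selection method is
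$$e_n=P(\text{the method does not select }*).$$

Fix a competitor $\alpha$ and an integer $1\le r\le n_v$. With $k=n_c+r$, define
$$h(z_1,\dots,z_k)=\frac1r\sum_{i=n_c+1}^{k}(L_\alpha-L_*)(z_1,\dots,z_{n_c};z_i). \tag{2.1}$$
Let $\hat\Delta$ be the average of $h$ over all ordered $k$-tuples of distinct indices, and let
$$\Delta(Q)=\int h\,dQ^k.$$
For every choice of $r$, $\hat\Delta$ is the difference between the two CV($n_v$) scores, and $\Delta(Q)=\Gamma_\alpha(Q)-\Gamma_*(Q)$. Thus $r$ affects only the analysis.

Write $\mathrm{KL}(Q,P)=\int\log(dQ/dP)\,dQ$ if $Q\ll P$, and $\mathrm{KL}(Q,P)=\infty$ otherwise. Define
$$I(u)=\inf\{\mathrm{KL}(Q,P):\Delta(Q)\le u\}, \tag{2.2}$$
with $\inf\emptyset=\infty$. Then $I(0)$ is the distance to the distributions under which $\alpha$ predicts at least as well as $*$. The quantities $I(\delta)\le I(0)\le I(-\delta)$ measure the same distance with a tolerance $\delta>0$.

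## 3. THE ERROR RATE OF CROSS-VALIDATION: THEORY AND INTERPRETATION

### 3.1 Arbitrary Procedures

The first result applies to any bounded measurable function $h$ of $k$ observations, whether or not it has the form (2.1). Suppose that $h$ takes values in an interval of length $R$ and changes by at most $c_i$ when its $i$th argument is changed. Let $V$ be any positive number with
$$V\ge\min\Big\{R^2,\ \sum_{i=1}^kc_i^2\Big\}.$$

**Theorem 1.** Suppose that $0<\varepsilon\le1/2$, $\delta>0$,
$$k\le\varepsilon n,\qquad\text{and}\qquad\delta^2\ge\frac{4Vk}{\varepsilon n}. \tag{3.1}$$
Then the following hold for every $P$ and every real $u$.

(a) We have
$$-\log P(\hat\Delta\le u)\ \ge\ \min\left\{(1-\varepsilon)^2\,nI(u+\delta),\ \frac{\varepsilon^3\delta^2}{8V}\Big(\frac nk\Big)^2\right\}. \tag{3.2}$$

(b) $Q(\hat\Delta<u)\ge1-\varepsilon$ whenever $\Delta(Q)\le u-\delta$.

(c) Let $E$ be any event determined by the data and an independent randomization. If $Q(E)\ge1-\varepsilon$ whenever $\Delta(Q)\le u-\delta$, then
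$$-\log P(E)\ \le\ \frac{nI(u-\delta)+\log2}{1-\varepsilon}. \tag{3.3}$$
In particular, (3.3) holds for $E=\{\hat\Delta\le u\}$.

All proofs are in the Appendix. To apply the theorem to selection, suppose that $*$ has $M$ competitors, and let $I_*(u)$ be the minimum of (2.2) over them.

**Corollary 1.** Suppose that all losses lie in $[0,1]$ and that $\lambda\to\infty$. Fix $\delta>0$ and assume that
$$nI_*(\delta)\to\infty,\qquad\log M=o\{nI_*(\delta)\},\qquad nI_*(\delta)=o(\lambda^2). \tag{3.4}$$

(a) The error rate of CV($n_v$) satisfies
$$\{1-o(1)\}\,nI_*(\delta)\ \le\ -\log e_n\ \le\ \{1+o(1)\}\,nI_*(-\delta). \tag{3.5}$$
So does that of MCCV($n_v$) if $b/\{nI_*(\delta)\}\to\infty$.

(b) Consider any method whose probability of selecting $*$ tends to 0 uniformly over the $Q$ under which some competitor beats $*$ by at least $\delta$. Its error rate satisfies the right inequality in (3.5). Both methods in (a) are of this kind.

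(c) Suppose that replacing one construction observation changes every loss by at most $C/n_c$, for a constant $C$. Then the last condition in (3.4) may be weakened to $I_*(\delta)=o(\lambda)$.

The competing method in (b) may use the internal structure of the procedures and may be designed for the particular $P$. Cross-validation uses neither, yet matches its exponent up to the tolerance. Under (3.4), Shao's requirement $b/\lambda^2\to\infty$ implies the condition on $b$ in (a). The assumption in (c) is uniform stability in the sense of Bousquet and Elisseeff (2002).

The role of a small $n_c$ can be explained as follows. Suppose that an error has probability $e^{-H}$, and condition on its occurrence. The observations are now dependent, and each carries about $H/n$ units of information against $P$. After a small fraction of them has been revealed, the dependence within a further group of $k$ observations is only of order $(k/n)^2H$. If this is small, no procedure that sees just $k$ observations can distinguish them from an iid sample from some $Q$. The cross-validation score then reports the performance of the procedures under $Q$. Hence $Q$ must reverse their ranking, at least approximately, and $H/n$ cannot be much smaller than $I$.

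Pinsker's inequality gives $nI(0)\ge2(n/k)\Delta(P)^2/R^2$, which is essentially the exponent in Hoeffding's bound. The true exponent can be far larger. Consider empirical risk minimizers over two fixed Vapnik–Chervonenkis classes of classifiers whose minimal risks differ under a fixed $P$. As $n_c\to\infty$, their prediction errors converge to the minimal risks uniformly in $Q$. Hence $I(\delta)$ stays away from 0 for small $\delta$. If $n_c=o(n^{1/2})$, then (3.2) makes the error rate exponentially small in $n$, rather than in $n/n_c$.

### 3.2 Vanishing Risk Differences

Two correct parametric models differ in prediction error by an amount of order $1/n_c$, so the tolerance must shrink with $n$. We now work on a general scale $\tau=\tau_n>0$.

Take $r=n_c$ in (2.1). Suppose that there are a constant $c>0$, numbers $d=d_n\ge1$, and nonnegative measurable functions $N=N_n$ of $2n_c$ observations such that
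$$|h|\le\tau N^2,\qquad E_Pe^{dN}\le e^{cd}, \tag{3.6}$$
and
$$N\text{ changes by at most }c\,n_c^{-1/2}\text{ when one argument is changed.} \tag{3.7}$$
Condition (3.7) concerns only the envelope $N$. The procedures themselves may be discontinuous. The number $d$ acts as a dimension. When $d=1$ and (3.7) holds, the moment condition amounts to $E_PN=O(1)$, after enlarging $c$.

Define
$$J_-=\lim_{\delta\downarrow0}\liminf_{n\to\infty}\frac{n_c}{d}I(\delta\tau),\qquad J_+=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\frac{n_c}{d}I(-\delta\tau),$$
so that $J_-\le J_+$. Put $\mathcal Q_A=\{Q:n_c\mathrm{KL}(Q,P)\le Ad\}$. Call a selection method *reliable* if, for all $A,\delta>0$,
$$Q(\text{the method selects }*)\to0\quad\text{uniformly over }Q\in\mathcal Q_A\text{ with }\Delta(Q)\le-\delta\tau.$$
A reliable method thus rejects $*$ at nearby distributions under which $\alpha$ is appreciably better.

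**Theorem 2.** Consider the selection between $*$ and $\alpha$. Suppose that (3.6) and (3.7) hold with $d=o(\lambda)$. For MCCV($n_v$), suppose also that $b/(d\lambda)\to\infty$.

(a) CV($n_v$) and MCCV($n_v$) are reliable, and for both,
$$\limsup\,(d\lambda)^{-1}\log e_n\le-J_-.$$

(b) Every reliable method satisfies
$$\liminf\,(d\lambda)^{-1}\log e_n\ge-J_+.$$

(c) If $J_-=J_+=J<\infty$, then both cross-validation methods have
$$e_n=\exp\{-(J+o(1))\,d\,n/n_c\},$$
and no reliable method has a larger exponent.

### 3.3 Parametric Models

In this section $P$ is fixed and $n_c\to\infty$. Let $\Theta\subset\mathbb R^p$ be compact and convex. Let $\ell(\beta,z)$ be a loss whose first three derivatives in $\beta$ are bounded uniformly over $\beta\in\Theta$ and $z$. Suppose that $E_P\nabla\ell(\beta_0,Z)=0$ at a point $\beta_0\in\Theta$, and put $G=E_P\nabla^2\ell(\beta_0,Z)$.

Let $\psi(Z)$ be a bounded $q$-vector with mean 0 and identity covariance such that $-\nabla\ell(\beta_0,Z)=B\psi(Z)$ for some matrix $B$. Write $W=n_c^{-1/2}\sum_{i\le n_c}\psi(Z_i)$.

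Candidate $j\in\{\alpha,*\}$ produces an estimate $\hat\beta_j\in\Theta$ and incurs the loss $\ell(\hat\beta_j,z)$. For $u_j=n_c^{1/2}(\hat\beta_j-\beta_0)$, assume that
$$u_j=\Phi_j(W)+o_P(1)\qquad\text{and}\qquad\|u_j\|\le N_0. \tag{3.8}$$
Here $\Phi_j$ is a fixed Borel function that is continuous Lebesgue almost everywhere. The envelope $N_0$ is a function of the construction sample with $E_PN_0=O(1)$, and it changes by at most a constant times $n_c^{-1/2}$ when one observation is changed.

With $\xi$ a standard normal $q$-vector, define the local risk functions
$$\rho_j(t)=E\left\{\tfrac12\Phi_j(\xi+t)'G\,\Phi_j(\xi+t)-t'B'\Phi_j(\xi+t)\right\},\qquad D=\rho_\alpha-\rho_* .$$

**Theorem 3.** Under these assumptions, (3.6) and (3.7) hold with $d=1$ and $\tau=1/n_c$, and
$$\inf_{D(t)\le0}\frac{\|t\|^2}2\ \le\ J_-\ \le\ J_+\ \le\ \inf_{D(t)<0}\frac{\|t\|^2}2 . \tag{3.9}$$

When the two infima agree and $\lambda\to\infty$, the exponent per unit of $n/n_c$ is therefore half the squared distance to the nearest crossing of the local risk functions.

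We now return to variable selection. Let $\Theta$ be a closed ball centered at 0 with $\beta_0$ in its interior. Suppose that, for some $\kappa>0$,
$$E_P\{\ell(\beta,Z)-\ell(\beta_0,Z)\}\ge\kappa\|\beta-\beta_0\|^2\quad\text{for }\beta\in\Theta, \tag{3.10}$$
and that $\Sigma=\operatorname{cov}_P\nabla\ell(\beta_0,Z)$ is nonsingular. Model $\alpha\subset\{1,\dots,p\}$ is fitted by minimizing the construction-sample loss over the $\beta\in\Theta$ that vanish outside $\alpha$.

Let $\alpha_*$ be the support of $\beta_0$; the proof shows that it is the optimal candidate for large $n$. Let $G_\alpha^-$ be the inverse of the $\alpha\times\alpha$ block of $G$, padded with zeros.

**Corollary 2.** In this setting, suppose that $n_c\to\infty$, $n_v/n\to1$, and $|\alpha_*|<p$. The following hold for CV($n_v$), and for MCCV($n_v$) with $b/\lambda\to\infty$.

(a) A model $\alpha\supsetneq\alpha_*$ is preferred to $\alpha_*$ with probability $\exp\{-(J_\alpha+o(1))\lambda\}$, where
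$$J_\alpha=\frac{\operatorname{tr}K_\alpha}{2\|K_\alpha\|},\qquad K_\alpha=\Sigma^{1/2}(G_\alpha^--G_{\alpha_*}^-)\Sigma^{1/2},$$
and $\|K_\alpha\|$ is the largest eigenvalue. If $\Sigma$ is a multiple of $G$, then $J_\alpha=(|\alpha|-|\alpha_*|)/2$.

(b) For selection among all subsets,
$$e_n=\exp\left\{-\Big(\frac12+o(1)\Big)\frac n{n_c}\right\}. \tag{3.11}$$

(c) Let $\alpha$ contain $\alpha_*$ and one more predictor. No method that is reliable for this pair, with $d=1$ and $\tau=1/n_c$, improves on the constant $1/2$.

Subject to these conditions, the corollary covers least squares with bounded data, logistic regression with bounded predictors, and smooth nonlinear regression. For homoscedastic linear models, the value $1/2$ is suggested by the penalized approximations of Zhang (1993) and Shao (1997). Formula (3.11) shows that it is exact and is unaffected by the loss, by heteroscedasticity, or by misspecification.

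Theorem 3 also covers estimators that are not asymptotically linear. Let $Z$ take values in a ball $\Theta$ centered at 0, with mean 0 and identity covariance, and let $\ell=\|z-\beta\|^2/2$. Then $2D(t)$ is the difference between the quadratic risks of $\Phi_\alpha$ and $\Phi_*$ for estimating a normal mean $t$.

- In one dimension, let $*$ use the estimate 0 and let $\alpha$ use the positive part of the sample mean. Then $2D(t)=(1-t^2)F(t)-tf(t)$, where $F$ and $f$ are the standard normal distribution function and density. The derivative is $-2tF(t)$, and the only sign change is at $t\approx.84$. Thus $J\approx.35$.
- For $p\ge3$, let $*$ be the positive-part James–Stein estimator and let $\alpha$ be the sample mean. Then $D(t)>0$ for every $t$ (Lehmann and Casella 1998, chap. 5), so $J_-=\infty$. When $\lambda\to\infty$, CV($n_v$) selects the dominated estimator with probability $o(e^{-A\lambda})$ for every $A$.

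## 4. FURTHER DISCUSSIONS

### 4.1 The Condition $n_v/n\to1$

Shao's condition is forced by the comparison being attempted, whatever method is used. In the setting of Corollary 2, let $n_c\to\infty$ but keep $\lambda$ bounded. Choose $\alpha\supsetneq\alpha_*$ and $t$ with $D(t)<0$.

The distributions $Q_n$ in (A.8) satisfy $n_c\Delta(Q_n)\to D(t)$ and $n\mathrm{KL}(Q_n,P)=O(1)$. By (A.2), any method with $e_n\to0$ selects $*$ with probability tending to 1 under $Q_n$ as well. Hence no method is both consistent and reliable. Luo and Barber (2024) proved a related limitation for black-box tests of algorithm performance.

### 4.2 The Range $(n/n_c)^2$

The second term in (3.2) has the correct order in $n/n_c$. Suppose that $n_c\ge5$ and $n_c^2\ge2n$, and let $P$ be uniform on the sample space $\{1,\dots,n_c^2\}$. Let $*$ always have loss $1/4$. Let $\alpha$ have loss 1 if its construction sample contains a repeated value, and loss 0 otherwise.

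By Maclaurin's inequality, repeats are least likely under the uniform distribution. Therefore, for every $Q$,
$$\Delta(Q)\ge1-\exp\{-(n_c-1)/(2n_c)\}-\tfrac14>.07.$$
Thus $I(.07)=\infty$, and the method that always selects $*$ is correct under every distribution.

CV($n_v$), however, selects $\alpha$ whenever all $n$ observations are distinct. This has probability
$$\prod_{j<n}(1-j/n_c^2)\ge\exp(-n^2/n_c^2),$$
because $1-x\ge e^{-2x}$ on $[0,1/2]$. Without an assumption such as stability, the optimality therefore cannot extend to exponents of larger order than $(n/n_c)^2$.

### 4.3 Scope

The optimality concerns the ranking of the procedures at sample size $n_c$. For arbitrary procedures, this ranking need not agree with the ranking at size $n$. In Corollary 2 the best model is the same at both sizes for large $n$.

The bounds leave a gap when $I(u)$ has a jump at 0 that persists in the limit. We have not treated deterministic predictors, balanced incomplete splits, or least squares with unbounded errors, apart from the example in the next section.

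## 5. A COMPARISON OF SPLITTING SCHEMES

The splitting ratio alone does not determine the error exponent. This can be seen exactly in the two-model example used by Yang (2007). Let $y_1,\dots,y_n$ be iid $N(0,1)$, and compare the predictor 0 with the sample mean under squared loss.

If a split has construction mean $\bar y+w$, its score difference is
$$-\bar y^2+\frac{2n_c}{n_v}\bar yw+\frac{n+n_c}{n_v}w^2 .$$
Over all splits, $w$ averages to 0 and $w^2$ averages to $n_vS^2/(nn_c)$, where $S^2$ is the sample variance. If $\lambda$ is an integer and we use $\lambda$ disjoint construction sets, $w$ again averages to 0. The average of $w^2$ is then distributed as $\chi^2_{\lambda-1}/n$, independently of $\bar y$. For a single split, an error occurs when the validation mean divided by the construction mean exceeds $1/2$. This ratio is $(\lambda-1)^{-1/2}$ times a standard Cauchy variable.

Table 1 lists the resulting error rates, with $T_f$ denoting a Student variable with $f$ degrees of freedom.

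*Table 1. Exact Error Rates and Their Exponents as $n_c\to\infty$ and $\lambda\to\infty$*

| Splits | $e_n$ | $\lim(-\lambda^{-1}\log e_n)$ |
|---|---|---|
| One | $\pi^{-1}\arctan\{2(\lambda-1)^{-1/2}\}$ | $0$ |
| $\lambda$ disjoint construction sets | $P(T_{\lambda-1}^2>\lambda+1)$ | $(\log2)/2$ |
| All | $P(T_{n-1}^2>\lambda+1)$ | $1/2$ |

All three schemes are consistent and use the same splitting ratio, but only the last reaches the exponent $1/2$.

## APPENDIX: PROOFS

### A.1 Standard Inequalities

For probability measures $\nu,\mu$ and bounded measurable $g$, the variational inequality for relative entropy states that
$$E_\nu g\le\mathrm{KL}(\nu,\mu)+\log E_\mu e^g. \tag{A.1}$$
Taking $g=1_E\log\{1/\mu(E)\}$ gives
$$\nu(E)\log\{1/\mu(E)\}\le\mathrm{KL}(\nu,\mu)+\log2. \tag{A.2}$$

Suppose that $Y-EY$ is a sum of martingale differences with conditional ranges at most $a_i$, where $\sum a_i^2\le v$. Then, for real $s$ and $x>0$,
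$$\log Ee^{s(Y-EY)}\le\frac{s^2v}8,\qquad\operatorname{var}Y\le\frac v4,\qquad\Pr(Y-EY>x)\le e^{-2x^2/v} \tag{A.3}$$
(Hoeffding 1963; McDiarmid 1989). This applies to a variable with range $v^{1/2}$. It also applies to a function of independent variables that changes by at most $a_i$ in its $i$th argument.

Finally, let $U$ be a $U$-statistic with kernel $g$ of order $k$, based on $n$ iid observations. Then
$$\operatorname{var}U\le(k/n)\operatorname{var}g \tag{A.4}$$
(Hoeffding 1948). Moreover, $U$ is an average of variables each of which is a mean of $\lfloor n/k\rfloor$ independent copies of $g$ (Hoeffding 1963).

### A.2 Two Lemmas

In proving Theorem 1 we may assume that $h$ is symmetric. Symmetrization preserves $\hat\Delta$ and $\Delta$, does not increase the range, and replaces each $c_i$ by their mean $\bar c$, for which $k\bar c^2\le\sum c_i^2$.

**Lemma 1.** Fix a list of $n$ observations. Let $\hat\Delta^{(t)}$ be the $U$-statistic computed after deleting $t$ of them uniformly at random. If $t+k\le n/2$, then
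$$E(\hat\Delta^{(t)}-\hat\Delta)^2\le tkV/n^2 .$$

*Proof.* We first show that $\operatorname{var}h\le V/4$ when the arguments are sampled without replacement from any list. The bound $R^2/4$ is immediate. For the other bound, reveal the draws one at a time. Given the past, two possible values of the next index can be coupled by interchanging them in all later draws. The two resulting sets differ in at most one element. Each martingale difference therefore has conditional range at most $\bar c$, and (A.3) gives the bound $k\bar c^2/4$.

Now suppose that $m$ observations remain, with $U$-statistic $U$. Let $S$ be a uniform $k$-subset of them, and put
$$g_i=E(h\mid i\in S)-U,\qquad\sigma^2=m^{-1}\sum_ig_i^2 .$$
Then $\sum_i g_i=0$, and
$$\operatorname{cov}\Big(h,\sum_{i\in S}g_i\Big)=k\sigma^2,\qquad\operatorname{var}\sum_{i\in S}g_i=k\sigma^2\,\frac{m-k}{m-1}\le k\sigma^2 .$$
The Cauchy–Schwarz inequality yields $\sigma^2\le V/(4k)$.

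Deleting observation $i$ changes $U$ by $-kg_i/(m-k)$. Successive random deletions therefore form a martingale. Its increments have conditional variances at most $kV/\{4(m-k)^2\}\le kV/n^2$, because $m-k\ge n/2$. Summing over the $t$ deletions proves the lemma. ∎

**Lemma 2.** Let $(Z_1,\dots,Z_n)$ have an exchangeable law $\mu$ with $H=\mathrm{KL}(\mu,P^n)<\infty$. Given $Z_1,\dots,Z_t$, let $Q_t$ be the conditional law of $Z_{t+1}$ and $\nu_t$ that of $(Z_{t+1},\dots,Z_{t+k})$. If $k\le\varepsilon n$ and $\varepsilon\le1/2$, then there is a nonrandom $t\ge0$ with $t+k\le\varepsilon n$ such that
$$E_\mu\mathrm{KL}(Q_t,P)\le\frac H{(1-\varepsilon)n},\qquad E_\mu\mathrm{KL}(\nu_t,Q_t^k)\le\frac{4k^2H}{\varepsilon n^2}.$$

*Proof.* Put $H_t=E_\mu\mathrm{KL}(Q_t,P)$. The chain rule gives $\sum_{t=0}^{n-1}H_t=H$. By exchangeability, $Q_t=E_\mu(Q_{t+1}\mid Z_1,\dots,Z_t)$. Convexity of relative entropy then shows that $H_t$ is nondecreasing, so
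$$H_t\le H/(n-t).$$
This gives the first assertion for every $t\le\varepsilon n$.

Every one-dimensional marginal of $\nu_t$ equals $Q_t$. Hence
$$\mathrm{KL}(\nu_t,P^k)=\mathrm{KL}(\nu_t,Q_t^k)+k\,\mathrm{KL}(Q_t,P).$$
By the chain rule, the left side has expectation $H_t+\dots+H_{t+k-1}$. Thus, for $t+k<n$,
$$E_\mu\mathrm{KL}(\nu_t,Q_t^k)\le k(H_{t+k}-H_t).$$

Let $l=\lfloor\varepsilon n/k\rfloor$, so that $l\ge\varepsilon n/(2k)$ and $lk\le n/2$. The sum of the right sides over $t=0,k,\dots,(l-1)k$ is at most $kH_{lk}\le2kH/n$. One of these $l$ terms is therefore at most $4k^2H/(\varepsilon n^2)$. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

For part (a), put $H=-\log P(\hat\Delta\le u)$. There is nothing to prove unless
$$H\le\frac{\varepsilon^3\delta^2n^2}{8Vk^2}. \tag{A.5}$$
Let $\mu$ be the law of the sample conditioned on $\{\hat\Delta\le u\}$. This event is symmetric, so $\mu$ is exchangeable, and $\mathrm{KL}(\mu,P^n)=H$.

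Choose $t$ by Lemma 2. Let $\mathcal F_t=\sigma(Z_1,\dots,Z_t)$, and let $\hat\Delta'$ be the $U$-statistic based on $Z_{t+1},\dots,Z_n$. Exchangeability and Lemma 1 give
$$\int h\,d\nu_t=E_\mu(\hat\Delta'\mid\mathcal F_t),\qquad E_\mu(\hat\Delta'-\hat\Delta)^2\le\frac{\varepsilon kV}n .$$

Apply (A.1) to $g=s\{\Delta(Q)-h\}$, use (A.3) under $Q^k$, and optimize over $s>0$. For any $Q$ and any law $\nu$ of $k$ observations, this gives
$$\Delta(Q)\le\int h\,d\nu+\{V\,\mathrm{KL}(\nu,Q^k)/2\}^{1/2}.$$
Since $\hat\Delta\le u$ almost surely under $\mu$, it follows that
$$\{\Delta(Q_t)-u\}_+\le E_\mu\big(|\hat\Delta'-\hat\Delta|\,\big|\,\mathcal F_t\big)+\{V\,\mathrm{KL}(\nu_t,Q_t^k)/2\}^{1/2}.$$
Taking expectations and using Jensen's inequality, we obtain
$$E_\mu\{\Delta(Q_t)-u\}_+\le\Big(\frac{\varepsilon kV}n\Big)^{1/2}+\Big(\frac{2Vk^2H}{\varepsilon n^2}\Big)^{1/2}\le\frac{\varepsilon\delta}2+\frac{\varepsilon\delta}2,$$
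by (3.1) and (A.5).

By Markov's inequality, $\Delta(Q_t)\le u+\delta$ with $\mu$-probability at least $1-\varepsilon$. On that event $\mathrm{KL}(Q_t,P)\ge I(u+\delta)$. Therefore
$$(1-\varepsilon)I(u+\delta)\le E_\mu\mathrm{KL}(Q_t,P)\le\frac H{(1-\varepsilon)n},$$
which proves (a).

By (A.3), (A.4), and (3.1), $\operatorname{var}_Q\hat\Delta\le kV/(4n)\le\varepsilon\delta^2/16$. Chebyshev's inequality proves (b). For (c), apply (A.2) to the joint laws of the data and the randomization under $Q$ and $P$, whose divergence is $n\mathrm{KL}(Q,P)$. Then take the infimum over $Q$ with $\Delta(Q)\le u-\delta$. ∎

For Corollary 1, take $r=1$ and $V=4$, so that $n/k\ge\lambda/2$. Apply Theorem 1(a) with threshold $\delta/2$ and tolerance $\delta/2$. For fixed $\varepsilon$ and large $n$, (3.4) gives
$$P(\hat\Delta\le\delta/2)\le\exp\{-(1-\varepsilon)^2nI_*(\delta)\}$$
for every competitor. Given the data, the Monte Carlo score difference is a mean of $b$ independent variables in $[-1,1]$ with expectation $\hat\Delta$. It deviates from $\hat\Delta$ by more than $\delta/2$ with probability at most $2e^{-b\delta^2/8}$. A union bound over the competitors, followed by $\varepsilon\downarrow0$, proves the left inequality in (3.5).

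The same Monte Carlo bound, (A.4), and Chebyshev's inequality show that both methods are of the kind described in (b). For any such method, Theorem 1(c) with $u=0$ gives the right inequality, because $nI_*(-\delta)\ge nI_*(\delta)\to\infty$.

For (c), take $r=n_c$ instead. We may then use $V=4(C^2+1)/n_c$. The second term of (3.2) is now of order $n\lambda$, and the rest of the argument is unchanged. ∎

### A.4 Proof of Theorem 2

Dividing $h$ by $\tau$, we may assume that $\tau=1$. Here $k=2n_c$ and $\lambda\to\infty$. Fix $A,\delta>0$ and $0<\varepsilon\le1/2$.

*Tails under nearby distributions.* For $Q\in\mathcal Q_A$, (A.1) with $g=dN$ gives $E_QN\le c+2A$. The squared difference bounds of $N$ sum to $2c^2$. By (A.3), under $Q^k$,
$$\Pr(N>c+3A+x)\le e^{-x^2/(4c^2)},\qquad x>0. \tag{A.6}$$

*Tails across splits.* Let $\bar N$ be the $U$-statistic with kernel $N$, and let $\Omega=\{\bar N\le c+3A\}$. Put $l=\lfloor n/k\rfloor$, which is at least $\lambda/3$ for large $n$. The representation following (A.4), Jensen's inequality, and (3.6) give $E_Pe^{ld\bar N}\le e^{cld}$. Hence
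$$P(\Omega^c)\le e^{-3Ald}\le e^{-Ad\lambda}.$$
For $Q\in\mathcal Q_A$, $\bar N$ has mean at most $c+2A$ and variance at most $c^2/\lambda$. Thus $Q(\Omega)\to1$ uniformly over $\mathcal Q_A$.

Now fix data in $\Omega$ and draw an ordered $k$-tuple without replacement. The coupling used in Lemma 1 changes at most two positions of the tuple. The martingale differences of $N$ therefore have conditional ranges at most $2cn_c^{-1/2}$, and their squares sum to at most $8c^2$. So (A.6) also holds under this sampling.

*Truncation.* Since $|h|\le N^2$, (A.6) provides an $s=s(c,A)>0$ such that $Ee^{|h|/s}\le2$ in both situations. Let $h_T$ be $h$ clipped to $[-T,T]$, and define $\hat\Delta_T$, $\Delta_T$, and $I_T$ from $h_T$. In both situations $E|h-h_T|\le2se^{-T/s}$. We can therefore choose $T$, independent of $n$, such that
$$|\Delta_T(Q)-\Delta(Q)|\le\delta\ \text{ on }\mathcal Q_A,\qquad|\hat\Delta_T-\hat\Delta|\le\delta\ \text{ on }\Omega. \tag{A.7}$$

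For fixed data, each Monte Carlo summand is the conditional expectation of $h$ given the construction set. On $\Omega$ it inherits the exponential moment bound, by Jensen's inequality. Bernstein's inequality shows that, on $\Omega$, the Monte Carlo score difference is farther than $\delta$ from $\hat\Delta$ with conditional probability at most $2e^{-c_0b}$, where $c_0=c_0(s,\delta)>0$. For large $n$ this is at most $e^{-Ad\lambda}$.

*Part (a).* For either method, the preceding bounds give
$$e_n\le P(\hat\Delta_T\le2\delta)+2e^{-Ad\lambda}.$$
By (A.7), any $Q$ with $\Delta_T(Q)\le3\delta$ either lies outside $\mathcal Q_A$ or has $\Delta(Q)\le4\delta$. Thus
$$nI_T(3\delta)\ge d\lambda\min\{A,\ (n_c/d)I(4\delta)\}.$$

Apply Theorem 1(a) to $h_T$ with $V=4T^2$ and $u=2\delta$. Condition (3.1) holds for large $n$. The second term in (3.2) is a positive constant times $\lambda^2$, which dominates $d\lambda$. Therefore
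$$\limsup\frac{\log e_n}{d\lambda}\le-(1-\varepsilon)^2\min\Big\{A,\ \liminf\frac{n_c}dI(4\delta)\Big\}.$$
Let $A\to\infty$, $\varepsilon\downarrow0$, and $\delta\downarrow0$ to obtain the bound in (a).

For reliability, (A.4) and the moment bound give $\operatorname{var}_Q\hat\Delta\to0$ uniformly over $\mathcal Q_A$. Together with $Q(\Omega)\to1$ and the Monte Carlo bound, this shows that both score differences equal $\Delta(Q)+o_Q(1)$, uniformly over $\mathcal Q_A$.

*Parts (b) and (c).* Suppose that $J_+<\infty$, and take $A>J_+$. For some $\delta>0$ and all large $n$, there is a $Q_n\in\mathcal Q_A$ with $\Delta(Q_n)\le-\delta$. A reliable method rejects $*$ with $Q_n$-probability tending to 1. By (A.2),
$$\{1-o(1)\}(-\log e_n)\le Ad\lambda+\log2.$$
Letting $A\downarrow J_+$ proves (b), and (c) follows from (a) and (b). ∎

### A.5 Proof of Theorem 3

Let $S=n_c^{-1/2}\sum_{i=n_c+1}^{2n_c}\nabla\ell(\beta_0,z_i)$. Taylor's theorem gives
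$$n_c|h|\le2\|S\|N_0+CN_0^2$$
for a constant $C$. Hence $N=\|S\|+(1+C)N_0$ satisfies $|h|\le N^2/n_c$. Its mean is bounded and its differences are $O(n_c^{-1/2})$. By (A.3), conditions (3.6) and (3.7) hold with $d=1$.

Consider any sequence or subsequence $Q_n$ for which $n_c\mathrm{KL}(Q_n,P)$ is bounded, and put $t_n=n_c^{1/2}E_{Q_n}\psi$. For a fixed vector $v$, (A.1) with $g=n_c^{-1/2}v'\psi$ gives
$$v't_n\le n_c\mathrm{KL}(Q_n,P)+\|v\|^2/2+o(1).$$
Thus $t_n$ is bounded. Pass to a subsequence on which $t_n\to t$. Taking $v=t$ yields
$$\|t\|^2/2\le\liminf n_c\mathrm{KL}(Q_n,P).$$

We claim that $n_c\Delta(Q_n)\to D(t)$ along this subsequence. By Pinsker's inequality, $Q_n\to P$ in total variation. The covariance of $\psi$ under $Q_n$ therefore tends to the identity. The central limit theorem for bounded triangular arrays gives $W\Rightarrow\xi+t$ under $Q_n$.

By (A.2), the remainder in (3.8) also tends to 0 in $Q_n$-probability. Hence $u_j\Rightarrow\Phi_j(\xi+t)$. All moments of $u_j$ under $Q_n$ are bounded by (A.6), whose derivation under $Q^k$ used only (3.6) and (3.7).

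Expand the loss and integrate over the validation point to obtain
$$n_c\int\{\ell(\hat\beta_j,z)-\ell(\beta_0,z)\}\,dQ_n(z)=-t_n'B'u_j+\tfrac12u_j'\{G+o(1)\}u_j+O(n_c^{-1/2}\|u_j\|^3).$$
By uniform integrability, the expectation of the right side tends to $\rho_j(t)$, which is finite. This proves the claim.

If $J_-<\infty$, its definition provides a subsequence of distributions $Q_n$ with
$$\limsup n_c\Delta(Q_n)\le0,\qquad\limsup n_c\mathrm{KL}(Q_n,P)\le J_- .$$
The preceding argument produces a $t$ with $D(t)\le0$ and $\|t\|^2/2\le J_-$. This is the first inequality in (3.9).

For the last inequality, fix $t$ with $D(t)<0$ and define, for large $n$,
$$dQ_n=(1+n_c^{-1/2}t'\psi)\,dP. \tag{A.8}$$
Then $t_n=t$, $n_c\mathrm{KL}(Q_n,P)\to\|t\|^2/2$, and $n_c\Delta(Q_n)\to D(t)$. Hence $J_+\le\|t\|^2/2$. ∎

### A.6 Proof of Corollary 2

Let $\alpha\supseteq\alpha_*$, and let $P_c$ be the empirical distribution of the construction sample. By (3.10) and the minimizing property of $\hat\beta_\alpha$,
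$$\kappa\|\hat\beta_\alpha-\beta_0\|^2\le(P-P_c)\{\ell(\hat\beta_\alpha,\cdot)-\ell(\beta_0,\cdot)\}\le\|\hat\beta_\alpha-\beta_0\|\sup_{\beta\in\Theta}\|(P_c-P)\nabla\ell(\beta,\cdot)\| .$$
We may therefore take
$$N_0=\kappa^{-1}n_c^{1/2}\sup_{\beta\in\Theta}\|(P_c-P)\nabla\ell(\beta,\cdot)\|.$$
Its differences are $O(n_c^{-1/2})$ because the gradient is bounded. Its mean is bounded by the maximal inequality for bounded classes that are Lipschitz in a finite-dimensional parameter (van der Vaart 1998, ex. 19.7 and cor. 19.35).

It follows that $u_\alpha=O_P(1)$, so $\hat\beta_\alpha$ is interior to $\Theta$ with probability tending to 1. Expanding the first-order condition gives (3.8) with
$$\psi=-\Sigma^{-1/2}\nabla\ell(\beta_0,\cdot),\qquad B=\Sigma^{1/2},\qquad\Phi_\alpha(w)=G_\alpha^-\Sigma^{1/2}w .$$
Here $G$ is positive definite by (3.10). Since $G_\alpha^-GG_\alpha^-=G_\alpha^-$, we obtain
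$$D(t)=\tfrac12(\operatorname{tr}K_\alpha-t'K_\alpha t).$$

The matrices $G^{1/2}G_\alpha^-G^{1/2}$ and $G^{1/2}G_{\alpha_*}^-G^{1/2}$ are orthogonal projections onto nested subspaces. Hence $K_\alpha$ is nonnegative definite with rank $|\alpha|-|\alpha_*|$. For $\alpha\ne\alpha_*$, both infima in (3.9) equal $\operatorname{tr}K_\alpha/(2\|K_\alpha\|)$. If $\Sigma$ is a multiple of $G$, then $K_\alpha$ is a multiple of a projection. Theorem 2 now proves (a). In all cases $J_\alpha\ge1/2$, with equality when $\alpha$ has one extra predictor.

Next let $\alpha\not\supseteq\alpha_*$. Loss differences are bounded on $\Theta$, so Theorem 2 applies with $d=\tau=1$ and constant $N$. Any sequence $Q_n\in\mathcal Q_A$ tends to $P$ in total variation, and $E_{Q_n}\|\hat\beta_{\alpha_*}-\beta_0\|\to0$ by the envelope bound. Thus (3.10) gives
$$\liminf\Delta(Q_n)\ge\kappa\min_{i\in\alpha_*}\beta_{0i}^2>0 .$$
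As $A$ is arbitrary, $J_-=\infty$ for this comparison. Taking $Q_n=P$ here, and using $D(0)>0$ for the larger models, also shows that $\alpha_*$ is optimal for large $n$.

A union bound over the finitely many competitors gives $e_n\le\exp\{-(1/2-o(1))\lambda\}$. Part (a), applied to a model with one extra predictor, gives the matching lower bound and proves (b). Part (c) is Theorem 2(b) for the same pair. ∎
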